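# A necessary and sufficient condition for strong convergence of self-adaptive relaxed CQ algorithms with weak selection among countably many output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two self-adaptive relaxed CQ algorithms for a Lipschitz, strongly monotone variational inequality over the solution set of a consistent split feasibility problem with finitely or countably many output sets. The linear operators are uniformly bounded, and the sets are level sets of convex functions whose subdifferentials are bounded on bounded sets. Each iteration selects an index whose residual is at least $t_n\in[0,1]$ times the largest one. We determine exactly which anchoring, relaxation and weakness parameters give strong convergence for all such problems and all admissible choices of subgradients and indices. The answer is a capacity condition on the three parameter sequences. Its necessity is proved with countably many output sets; when $t_n\equiv1$, two sets suffice. For finite-dimensional spaces we obtain a strictly weaker exact criterion.

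**Keywords** Split feasibility problem · Multiple output sets · Relaxed CQ algorithm · Weak selection · Strong convergence

**Mathematics Subject Classification** 47H09 · 47J25 · 65K15 · 90C25

## 1 Introduction

Let $H$ and $H_i$, $i\in\Omega$, be real Hilbert spaces, let $A_i:H\to H_i$ be bounded and linear, and let $C\subset H$ and $Q_i\subset H_i$ be closed and convex. The split feasibility problem with multiple output sets (SFPMOS) asks for a point of

$$\Gamma:=C\cap\bigcap_{i\in\Omega}A_i^{-1}(Q_i).\tag{1}$$

The case of one output set is due to Censor and Elfving [5], and that of finitely many to Reich, Truong and Mai [11]. An operator $F:H\to H$ singles out a solution through the variational inequality

$$x^*\in\Gamma,\qquad \langle Fx^*,z-x^*\rangle\ge0\quad\forall z\in\Gamma.\tag{2}$$

For $F=I-u$ the solution of (2) is $P_\Gamma u$.

Byrne's CQ algorithm [3] uses projections onto the given sets. Yang [19] replaced these sets by half-spaces, and López et al. [8] removed the operator norm from the step size. Taddele et al. [13] applied both ideas to the SFPMOS.

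Tong, Ling and Shi [16] combined these ideas with the selection technique of Yao, Postolache and Zhu [20] and with the iterations of Halpern [6] and Yamada [18]. Their four algorithms have the form

$$x_{n+1}=y_n-\alpha_nFy_n,$$

where $y_n$ is a projection of $x_n$, with relaxation $\rho_n$, onto a half-space determined by the largest residual. Their Theorems 8, 10, 12 and 13 give strong convergence when $\Omega$ is finite, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\rho_n$ stays in a suitable compact subinterval of $(0,2)$. All residuals must be compared at every iteration.

Several other results are close to this setting. Cegielski et al. [4] treat (2) for multiple-set split problems under regularity assumptions, with bounded control windows and relaxations in $[\varepsilon,2-\varepsilon]$. Suzuki [12] characterized the admissible $\alpha_n$ in Halpern's iteration for a fixed averaged mapping. The preprint [17] allows vanishing resolvent parameters in viscosity iterations, under ratio conditions that may fail on sparse sets.

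Weak selection, in which a fraction $t_n$ of the largest residual is accepted, is due to Temlyakov [14]. He also found the convergence criterion for the weak greedy algorithm [15]; Novikov [10] gives a closed form. Borodin and Kopecká [2] extended that criterion to projections onto uniformly quasi-symmetric convex sets. For general convex sets they showed that $\sum t_n^2=\infty$ characterizes the existence of a feasible weak cluster point. These methods have no anchoring step, and we know of no corresponding criterion for anchored methods.

Under Assumption 1 below, we obtain the following improvements of [16].

1. We characterize the sequences $\alpha_n\in(0,1)$, $\rho_n\in(0,2]$, $t_n\in[0,1]$ that give strong convergence on all problems with at most countably many output sets (Theorems 7 and 10). No monotonicity or other regularity of the sequences is assumed.
2. For the exact selection rule $t_n\equiv1$ of [16], the criterion is necessary already for two output sets (Theorem 11).
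3. We find the exact criterion for finite-dimensional $H$, again over countable families (Theorem 12).

For instance, let $\alpha_n=1/(n+1)$ and $\rho_n=1$. Then it is enough to compare residuals at iterations $o(\sqrt n)$ apart, with arbitrary choices in between. Comparing them at the perfect squares can fail when there are infinitely many sets.

Section 2 defines the capacity. Section 3 contains the algorithms and the convergence theorems, and Section 4 evaluates the criteria on examples.

## 2 Preliminaries

We use standard facts on projections and subgradients from [1]. Intervals $[k,l]$ of indices consist of positive integers. For a nonnegative sequence $\{c_n\}$ we write $c(E)=\sum_{n\in E}c_n$ and $c[k,l]=c([k,l])$. Throughout, $\alpha_n\in(0,1)$, $\rho_n\in(0,2]$, $t_n\in[0,1]$, and

$$w_n:=\rho_n(2-\rho_n)t_n^2,\qquad r_n:=\frac{\rho_n}{2-\rho_n}\in(0,\infty],$$

with $1/\infty=0$. Note that $w_n=\rho_n^2t_n^2/r_n\le\min\{1,2\rho_n\}$ and $r_n\ge\rho_n/2$.

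**Definition 1** Suppose $\sum\alpha_n=\infty$. Divide $\mathbb N$ into consecutive intervals $W_1,W_2,\dots$, ending each as soon as its $\alpha$-sum reaches $1$. Thus $1\le\alpha(W_j)<2$. A set $E\subset\mathbb N$ is *negligible* if $\alpha(E\cap W_j)\to0$.

**Definition 2** A *bracket* is a quadruple of positive integers $p\le k\le l<p'$. Its *core* is $[k,l]$, its *support* is $[p,p']$, and its *ramps* are $[p,k]$ and $[l+1,p']$. Its *cost* is

$$w[p,p']+\frac1{r[p,k]}+\frac1{r[l+1,p']}.$$

The *capacity* $\operatorname{cap}(E)$ of a finite set $E$ is the infimum of the total costs of finite families of brackets whose cores cover $E$.

**Lemma 3**

(i) The capacity is monotone and subadditive, and $\operatorname{cap}(E)\ge w(E)$.

(ii) The infimum may be restricted to families with pairwise disjoint supports.

(iii) If $\sum\rho_n=\infty$ and $\rho[1,k]\ge1$, then $\operatorname{cap}([k,l])\le w[k,l]+16$.

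*Proof* Part (i) is immediate. For (ii), replace two brackets with intersecting supports by a single one. Take its left ramp from the bracket with the smaller $k$ and its right ramp from the bracket with the larger $l$. The new core contains both cores, and the new support lies in the union of the old ones, so the total cost does not increase.

For (iii), take the largest $p\le k$ with $\rho[p,k]\ge1$ and the least $p'>l$ with $\rho[l+1,p']\ge1$. Each ramp $J$ has $1\le\rho(J)\le3$, so $w(J)\le6$ and $1/r(J)\le2$. □

**Lemma 4** If $|\psi|\le\min\{1,r_n/2\}$, there is $\mu\in(0,1)$ with $\mu\le\psi^2/r_n+2^{-n}$ such that $\zeta=(1-\mu)\exp(-\mathrm i\psi)$ satisfies

$$1-|\zeta|^2>|1-\zeta|^2/r_n,\qquad |1-\zeta|\ge|\psi|/2.$$

*Proof* We have $\sin^2\psi\le|1-\zeta|^2\le\mu^2+\psi^2$. This gives the second inequality and reduces the first to $\mu(2-\mu)>(\mu^2+\psi^2)/r_n$. If $\psi^2/r_n=0$, every small $\mu>0$ works. Otherwise take $\mu=\psi^2/r_n\le|\psi|/2\le1/2$. The left side is then at least $3\mu/2$, and the right side is at most $5\mu/4$. □

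## 3 Results

Put $H_0=H$, $A_0=I$ and $Q_0=C$, where $0\notin\Omega$.

**Assumption 1**

(i) $\Omega$ is nonempty and at most countable, $\sup_i\|A_i\|<\infty$, and $\Gamma\ne\emptyset$.

(ii) For $i\in\Omega\cup\{0\}$, $Q_i=\{y:q_i(y)\le0\}$, where $q_i:H_i\to\mathbb R$ is convex and continuous and $\partial q_i$ is bounded on bounded sets.

(iii) $F$ is $L$-Lipschitz and $\kappa$-strongly monotone, with $\kappa>0$.

The boundedness in (ii) is also used in the proofs of [16]. Under Assumption 1, problem (2) has a unique solution $x^*$.

### 3.1 Two algorithms with weak selection

Given $x_n$, choose any $\eta_i^n\in\partial q_i(A_ix_n)$ and set

$$Q_i^n=\{y:q_i(A_ix_n)+\langle\eta_i^n,y-A_ix_n\rangle\le0\}\supset Q_i,\qquad e_i^n=(I-P_{Q_i^n})A_ix_n.$$

**Algorithm 1**

*Step 0.* Take $x_1\in H$ and $n=1$.

*Step 1.* For $i\in\Omega\cup\{0\}$ define $G_i^n=A_i^*e_i^n$, $f_i^n=\|e_i^n\|^2$ and the residual $R_i^n=\|e_i^n\|$.

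*Step 2.* Select $i_n$ with $R_{i_n}^n\ge t_n\Lambda_n$, where $\Lambda_n=\sup_iR_i^n$.

*Step 3.* Put

$$y_n=x_n-\rho_n\frac{f_{i_n}^n}{\|G_{i_n}^n\|^2}G_{i_n}^n,\qquad x_{n+1}=y_n-\alpha_nFy_n,$$

with $y_n=x_n$ if $G_{i_n}^n=0$. Increase $n$ and return to Step 1.

**Algorithm 2** is Algorithm 1 with Step 1 replaced by the following.

*Step 1.* For $i\in\Omega$ define $G_i^n=e_0^n+A_i^*e_i^n$, $f_i^n=\|e_0^n\|^2+\|e_i^n\|^2$ and $R_i^n=\|G_i^n\|$.

When $t_n=0$, every index is admissible and only the selected one has to be evaluated. A *run* is any infinite sequence obtained from admissible choices; in particular, the supremum must be attained when $t_n=1$. We do not stop at a feasible iterate, since it need not equal $x^*$. Every result below holds for each of the two algorithms.

**Lemma 5** Under Assumption 1, put $B^2=1+\sup_i\|A_i\|^2$. For a run, put $d_n=\|y_n-x_n\|/\rho_n$ and $D_n=\rho_n(2-\rho_n)d_n^2$. Then

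$$d_n\ge t_n\Lambda_n/B^2,\qquad\|y_n-z\|^2\le\|x_n-z\|^2-D_n\quad\forall z\in\Gamma.\tag{3}$$

Moreover, if $x_{n_k}\rightharpoonup\hat x$ and $\Lambda_{n_k}\to0$, then $\hat x\in\Gamma$.

*Proof* Since $A_iz\in Q_i^n$, we have $\|e_i^n\|^2\le\langle e_i^n,A_ix_n-A_iz\rangle$. Hence, in both algorithms,

$$f_i^n\le\langle G_i^n,x_n-z\rangle,\qquad\|G_i^n\|^2\le B^2f_i^n.\tag{4}$$

If $G_{i_n}^n=0$, then $f_{i_n}^n=R_{i_n}^n=0$ and (3) holds. Otherwise $d_n=f_{i_n}^n/\|G_{i_n}^n\|\ge R_{i_n}^n/B^2$, and expanding $\|y_n-z\|^2$ with (4) gives (3).

By (4), $\|e_i^n\|^2\le\Lambda_n\max\{\Lambda_n,\|x_n-z\|\}$ for all $i\in\Omega\cup\{0\}$. The definition of $Q_i^n$ gives $q_i(A_ix_n)\le\|\eta_i^n\|\|e_i^n\|$, and the right side tends to $0$ along $n_k$. Weak lower semicontinuity yields $q_i(A_i\hat x)\le0$ for every $i$. □

From now on, $\Upsilon_n=\|x_n-x^*\|^2$ and $a_n=\langle-Fx^*,x_n-x^*\rangle$.

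**Lemma 6** Let Assumption 1 hold, and let $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then every run is bounded and $\sup_jD(W_j)<\infty$. If $\{n:a_{n+1}>\varepsilon\}$ is negligible for every $\varepsilon>0$, then $x_n\to x^*$.

*Proof* Take $n$ so large that $\alpha_n\le\min\{\kappa/L^2,1/(2\kappa)\}$. The square of the Lipschitz constant of $I-\alpha_nF$ is then at most $1-2\kappa\alpha_n+L^2\alpha_n^2\le1-\kappa\alpha_n$. By (3),

$$\|x_{n+1}-x^*\|\le(1-\kappa\alpha_n/2)\|x_n-x^*\|+\alpha_n\|Fx^*\|,$$

so the run is bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (3) also give

$$\Upsilon_{n+1}\le(1-\kappa\alpha_n)\Upsilon_n-\tfrac12D_n+2\alpha_na_{n+1}.\tag{5}$$

Summing (5) over $W_j$ bounds $D(W_j)$.

Under the last hypothesis, $b_j:=\sum_{n\in W_j}\alpha_na_{n+1}^+\to0$, because $\{a_n\}$ is bounded. Let $m_j=\min W_j$. For large $j$, (5) gives

$$\Upsilon_{m_{j+1}}\le\exp(-\kappa)\Upsilon_{m_j}+2b_j,\qquad \Upsilon_n\le\Upsilon_{m_j}+2b_j\quad(n\in W_j).$$

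Hence $\Upsilon_n\to0$. □

**Theorem 7** Let Assumption 1 hold, and suppose that

(C1) $\sum\alpha_n=\infty$ and $\sum\rho_n=\infty$;

(C2) whenever $E_j\subset W_j$ and $\sup_j\operatorname{cap}(E_j)<\infty$, we have $\alpha(E_j)\to0$.

Then every run converges strongly to the solution $x^*$ of (2).

*Proof* We proceed in three steps.

*Step 1. Lemma 6 applies.* By Lemma 3(iii), $\operatorname{cap}(\{n\})\le17$ for large $n$. So (C2) forces $\alpha_n\to0$, and the run is bounded. Consequently there is $K_1>0$ with

$$|a_{n+1}-a_n|\le K_1(\rho_nd_n+\alpha_n).\tag{6}$$

Fix $\varepsilon>0$. It remains to show that $S=\{n:a_{n+1}>3\varepsilon\}$ is negligible.

*Step 2. There is $\delta>0$ such that, for large $n$,*

$$\max\{a_n,a_{n+1}\}>\varepsilon\ \Longrightarrow\ D_n\ge\delta^2w_n.\tag{7}$$

The numbers $\Lambda_n$ are bounded away from $0$ on the large indices with $a_n\ge\varepsilon/2$. Otherwise Lemma 5 would give a weak cluster point $\hat x\in\Gamma$ with $\langle-Fx^*,\hat x-x^*\rangle\ge\varepsilon/2$, contradicting (2). For these indices (7) follows from (3).

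If $a_n<\varepsilon/2$ and $a_{n+1}>\varepsilon$, then (6) gives $2d_n\ge\varepsilon/(2K_1)-\alpha_n$. Since $t_n\le1$, (7) follows again.

*Step 3. The capacities of $S\cap W_j$ are bounded.* Let $j$ be large, and split $\{n\in W_j:a_{n+1}>\varepsilon\}$ into maximal intervals. Call such an interval $J$ exceptional if it contains an endpoint of $W_j$ or if $\alpha(J)>\varepsilon/(2K_1)$. There are at most $2+4K_1/\varepsilon$ exceptional intervals. By Lemma 3(iii) and (7), each has capacity at most $\delta^{-2}D(J)+16$.

Let $[p,p'-1]$ be a nonexceptional interval that meets $S$, and let $k$ and $l$ be its first and last elements in $S$. Then

$$a_p,\ a_{p'+1}\le\varepsilon,\qquad a_{k+1},\ a_{l+1}>3\varepsilon,\qquad\alpha[p,p']\le\varepsilon/K_1.$$

By (6), each ramp $J$ of the bracket $(p,k,l,p')$ satisfies $\sum_{n\in J}\rho_nd_n\ge\varepsilon/K_1$. If $r(J)<\infty$, then $\rho_n^2d_n^2=r_nD_n$ on $J$, and the Cauchy–Schwarz inequality gives

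$$1/r(J)\le(K_1/\varepsilon)^2D(J).$$

This is trivially true if $r(J)=\infty$. In addition, (7) gives $w[p,p']\le\delta^{-2}D[p,p']$.

These supports and the exceptional intervals are pairwise disjoint subsets of $W_j$. Therefore

$$\operatorname{cap}(S\cap W_j)\le\big(\delta^{-2}+K_1^2\varepsilon^{-2}\big)D(W_j)+16(2+4K_1/\varepsilon).$$

The right side is bounded by Lemma 6. By (C2), $S$ is negligible, and Lemma 6 gives $x_n\to x^*$. □

**Remark 1** If $\inf w_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (C1) holds, and (C2) follows from Lemma 3(i). Thus Theorem 7 contains the four convergence theorems of [16], with the stopping tests omitted.

- For their Algorithms 1 and 3, let $\rho_n$ be whichever of their two relaxation parameters is used at step $n$.
- For their Algorithms 2 and 4, their $\rho_n$ is twice ours.
- The operator is $I-u$ in their first two algorithms and $\gamma F$ in the last two.

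The form of (C2) is modelled on Molchanov's capacity criterion in spectral theory [9], although no result of that theory is used.

### 3.2 Necessity of the conditions

A *test problem* is one that satisfies Assumption 1 with $q_0\equiv-1$, $H_i=H$, $A_i=I$ and $F=I-u$, where $\|u\|=1$. Each run constructed below is a run of both algorithms.

**Lemma 8** If all runs converge to $x^*$ for all test problems in $\ell^2$ with two output sets, then

$$\sum\alpha_n=\infty,\qquad\lim_{k\to\infty}\ \sup_{l\ge k}\frac{\alpha[k,l]}{1+\rho[k,l]}=0.\tag{8}$$

*Proof* For $q_1=q_2\equiv-1$ and $x_1=0$ we have $x^*=u$ and $\|x_{n+1}-u\|=\prod_{m\le n}(1-\alpha_m)$. So $\sum\alpha_n=\infty$.

For $q_1=q_2=\langle u,\cdot\rangle$ and $x_1=u$ we have $x^*=0$, $x_n=a_nu$ and $y_n=(a_n-\rho_na_n^+)u$. Hence $a_{n+1}-a_n\ge\alpha_n-(\rho_n+\alpha_n)|a_n|$. Summation gives

$$\alpha[k,l]\le(2+\rho[k,l]+\alpha[k,l])\sup_{n\ge k}|a_n|,$$

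and (8) follows. □

The next lemma builds a problem around a prescribed sequence. Fix $K\ge1$ and orthonormal vectors $u,u',v_1,v_2,\dots,h_1,h_2,\dots$ in $\ell^2$. Consider sequences with

$$x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\qquad a_n=\langle u,x_n\rangle.$$

Step $n$ is *standard with slope* $\beta\in[0,K]$ if

$$y_n=x_n-\frac{\rho_na_n}{1+\beta^2}(u-\beta v_n).$$

It is *free* if $y_n\ne x_n$ and

$$\|x_n\|^2-\|y_n\|^2\ge\frac{\|x_n-y_n\|^2}{r_n},\qquad d_n:=\frac{\|x_n-y_n\|}{\rho_n}\ge\frac{t_na_n}{\sqrt{1+K^2}}.\tag{9}$$

For a free step put $g_n=(x_n-y_n)/\|x_n-y_n\|$ and $\ell_n(z)=\langle g_n,z-x_n\rangle+d_n$. Expanding gives

$$-2\|x_n-y_n\|\,\ell_n(0)=\|x_n\|^2-\|y_n\|^2-\|x_n-y_n\|^2/r_n.\tag{10}$$

In particular, $\ell_n(0)\le0$.

**Lemma 9** Suppose that each step is designated as standard or as free, and that

(a) $a_n>0$, $x_n\perp u'$, $\langle v_n,x_n\rangle=0$ and $\langle v_m,x_n\rangle\ge0$ for all $m,n$;

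(b) $\sup_m\ell_n(x_m)/a_m<\infty$ for every free $n$.

Then $\{x_n\}$ is a run for a test problem with $x^*=0$. Two output sets suffice if $\ell_n(x_m)\le0$ for all distinct free $n,m$. If all steps are free and all $x_n$ lie in $\operatorname{span}\{u,h_1\}$, the problem can be posed in $\operatorname{span}\{u,h_1,u'\}$.

*Proof* The first output function is

$$q_1(z)=\langle u,z\rangle+K\sup_m\langle-v_m,z\rangle^+.$$

By (a), $q_1(x_n)=a_n$ and $u-\beta v_n\in\partial q_1(x_n)$ for every $\beta\in[0,K]$. Use the given slope at standard steps and $\beta=K$ at free steps. The residual is $a_n/\sqrt{1+\beta^2}$, and selecting $q_1$ produces the standard step.

For each free $n$, use (b) to choose $s_n\in(0,1]$ with $s_n\ell_n(x_m)^+\le a_m/\sqrt{1+K^2}$ for all $m$. Add the output function

$$q^{(n)}(z)=s_n\ell_n(z)^++|\langle u',z\rangle|.$$

At $x_n$ use the subgradient $s_ng_n$. The residual is $d_n$, and selecting $q^{(n)}$ produces $x_n-\rho_nd_ng_n=y_n$. At $x_m$ with $m\ne n$, use $u'+\eta$, where $\eta$ is a subgradient of the first summand. Since $\eta\perp u'$, this vector has norm at least $1$, so the residual is at most $a_m/\sqrt{1+K^2}$.

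Thus $q_1$ has the largest residual at standard steps, and $q^{(n)}$ is admissible at a free step $n$ by (9). All output functions are Lipschitz and vanish at $0$, and $q_1\ge\langle u,\cdot\rangle$. Hence Assumption 1 holds and $x^*=P_\Gamma u=0$.

For the second assertion, replace the functions $q^{(n)}$ by the single function $\sup_ns_n\ell_n(z)^++|\langle u',z\rangle|$, an empty supremum being $0$. At a free step $n$ the $n$th term attains the supremum, so the same argument applies. For the third assertion, use $q_1(z)=\langle u,z\rangle+K|\langle u',z\rangle|$ with the subgradient $u+Ku'$. □

We will use the following observation three times. Let $\mu_n\in[0,1]$ and $\gamma_n\ge0$. Suppose that $0\le\varphi_n\le\|x_n\|$ on $[k,l+1]$ and that

$$\varphi_{n+1}\ge(1-\alpha_n)(1-\mu_n)\varphi_n+\gamma_n\qquad(n\in J=[k,l]).\tag{11}$$

Then $\gamma_n\le\varphi_{n+1}-\varphi_n+(\alpha_n+\mu_n)\varphi_n$, and so

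$$\gamma(J)\le\big(1+\alpha(J)+\mu(J)\big)\sup_{n\ge k}\|x_n\|.\tag{12}$$

**Theorem 10** The following are equivalent.

(i) For every problem satisfying Assumption 1, every run converges strongly to $x^*$.

(ii) The same holds for every test problem in $\ell^2$ with at most countably many output sets.

(iii) Conditions (C1) and (C2) hold.

The construction uses the familiar fact that many small projections can rotate a vector with little loss of norm; see [7] and [2, Theorem 3]. We rotate one coordinate toward $u$, let the anchor increase it, and rotate it back.

*Proof* By Theorem 7, only (ii)⇒(iii) needs proof. Assume (ii). By (8), $\rho(W_j)\to\infty$, so (C1) holds and $r(W_j)\to\infty$. Suppose that (C2) fails.

*Step 1. Choice of brackets.* There are $\varepsilon,M>0$ and, for infinitely many $j$, sets $E_j\subset W_j$ with $\alpha(E_j)\ge\varepsilon$ and $\operatorname{cap}(E_j)<M-2$. Keep an infinite set of such $j\ge2$ for which $r(W_{j\pm1})\ge1$ and the intervals $V_j=W_{j-1}\cup W_j\cup W_{j+1}$ are disjoint.

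Cover $E_j$ by brackets with disjoint supports, cores meeting $E_j$, and total cost below $M-2$. Intersect the cores with $W_j$ and the supports with $V_j$. Each new ramp contains either the old ramp or one of $W_{j\pm1}$, and the second case occurs at most twice. So the new total cost is at most $M$.

*Step 2. Choice of angles.* Fix one of these brackets. On a ramp $J$ put $\sigma_n=r_n/r(J)$ if $r(J)<\infty$. Otherwise let $\sigma$ be the indicator of one index of $J$ with $r_n=\infty$. In both cases

$$\sigma(J)=1,\qquad \sigma_n\le Mr_n,\qquad \sum_{n\in J}\sigma_n^2/r_n=1/r(J).$$

Put $\sigma_n=0$ on $[k+1,l]$, and let $c_n=\sigma_n+\rho_nt_n$. Then $c_n\le\min\{3,(M+2)r_n\}$, and the sum of $c_n^2/r_n$ over the support is at most twice the cost.

Let $\tilde p\in[p,k]$ be the largest index with $c[\tilde p,k]\ge1$, and let $\tilde p'\in[l+1,p']$ be the least with $c[l+1,\tilde p']\ge1$. Both sums lie between $1$ and $4$. Put $\Theta=1/(4M+8)$ and $\theta_{\tilde p-1}=0$, and define $\theta_n=\theta_{n-1}+\psi_n$ by

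$$\psi_n=\begin{cases}\Theta c_n/c[\tilde p,k],&\tilde p\le n\le k,\\ \pm\Theta\rho_nt_n/8,&k<n\le l,\\ -\theta_lc_n/c[l+1,\tilde p'],&l<n\le\tilde p'.\end{cases}$$

The plus sign is taken exactly when $\theta_{n-1}\le\Theta$. Then $|\theta_n-\Theta|\le\Theta/4$ on the core, $0\le\theta_n\le2\Theta<\pi/2$ throughout, and $\theta_{\tilde p'}=0$. Moreover,

$$\Theta\rho_nt_n/8\le|\psi_n|\le2\Theta c_n\le\min\{1,r_n/2\}.\tag{13}$$

Since $8\Theta^2\le1$, the sum of $\psi_n^2/r_n$ over all the intervals $[\tilde p,\tilde p']$ in $V_j$ is at most $M$. On these intervals take $\mu_n$ and $\zeta_n$ from Lemma 4. At all other indices put $\theta_n=\mu_n=0$. Then $\mu(W_j)\le M+1$.

*Step 3. Construction of a run.* Let $K=16/\Theta$. During $V_j$, identify $\operatorname{span}\{u,h_j\}$ with $\mathbb C$ by $u=1$ and $h_j=\mathrm i$, and let $\xi_n$ be the component of $x_n$ in this plane. On the intervals $[\tilde p,\tilde p']$, obtain $y_n$ from $x_n$ by replacing $\xi_n$ with $\zeta_n\xi_n$. Let all other steps be standard with slope $K$.

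Put $z_n=\exp(\mathrm i\theta_{n-1})\xi_n$. A rotation step gives

$$z_{n+1}=(1-\alpha_n)(1-\mu_n)z_n+\alpha_n\exp(\mathrm i\theta_n).\tag{14}$$

At a standard step $\theta_{n-1}=\theta_n=0$. There the passage from $x_n$ to $y_n$ multiplies the $u$-coordinate by a number in $(0,1)$ and leaves the $h_j$-coordinate unchanged.

At the start of $V_j$, $z_n$ is real and positive. By induction it stays in the closed first quadrant during $V_j$. Hence $\zeta_n\xi_n=(1-\mu_n)\exp(-\mathrm i\theta_n)z_n$ has nonnegative real part. It follows that $\langle u,y_n\rangle\ge0$ and $a_{n+1}\ge\alpha_n$ at every step, and condition (a) of Lemma 9 holds.

By Lemma 4, each rotation step satisfies the first inequality of (9) strictly. By Lemma 4 and (13), it also satisfies

$$d_n\ge\frac{a_n|\psi_n|}{2\rho_n}\ge\frac{t_na_n}K.$$

So it is free, and $\ell_n(0)<0$ by (10). After $V_j$ the $h_j$-coordinate is multiplied by $1-\alpha_m$ at each step $m$, so it tends to $0$. Thus, for a free $n\in V_j$ and all large $m$,

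$$\ell_n(x_m)\le a_m+|\langle h_j,x_m\rangle|+\ell_n(0)\le a_m.$$

This proves (b). By Lemma 9, $\{x_n\}$ is a run with $x^*=0$.

*Step 4. Contradiction.* On $W_j$ the numbers $\varphi_n=\operatorname{Im}z_n$ satisfy (11) with $\gamma_n=\alpha_n\sin\theta_n$. The cores cover $E_j$, so (12) gives

$$\varepsilon\sin(\Theta/2)\le(M+4)\sup_{n\ge\min W_j}\|x_n\|$$

for infinitely many $j$. Hence $x_n\not\to0$, contrary to (ii). □

### 3.3 Exact selection

Let $t_n\equiv1$, as in [16]. Call $n$ *long* if $\rho_n>1$. Then

$$1/r_n\le2-\rho_n\le w_n\ \text{ for long }n,\qquad r_n\le\rho_n\le w_n\ \text{ otherwise.}\tag{15}$$

If $p<p'$ are consecutive long indices, we call $[p,p'-1]$ a *block* and $[p,p']$ its *closure*. The block is *$M$-bad* if $w[p,p']\le M\alpha[p,p'-1]$.

**Theorem 11** For $t_n\equiv1$, the statements of Theorem 10 are equivalent to each of the following.

(iv) Every run converges strongly to $x^*$ for every test problem in $\ell^2$ with two output sets.

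(v) Condition (8) holds, and for every $M>0$ the union of the $M$-bad blocks is negligible.

If $\limsup\rho_n<2$, they are all equivalent to (8) alone.

*Proof* An $M$-bad block $J$ has $\rho(J)\le2+M\alpha(J)$ by (15). So (8) implies

$$\alpha[p,p'-1]\to0\quad\text{and}\quad w[p,p']\to0\quad\text{along the $M$-bad blocks.}\tag{16}$$

If $\limsup\rho_n<2$, then (15) and (16) leave only finitely many $M$-bad blocks, so (v) reduces to (8). Since (i)⇒(iv) is clear, two implications remain.

*Step 1. (v)⇒(iii).* Condition (C1) follows from (8). Let $E_j\subset W_j$ be covered by brackets with disjoint supports and total cost at most $M_0$. By (15), a ramp $J$ without a long index has $w(J)+1/r(J)\ge\rho(J)+1/\rho(J)\ge2$. So there are at most $M_0/2$ such ramps.

Take $n\in E_j$ in the core of a bracket with support $[p,p']$. If $[p,n]$ or $[n+1,p']$ has no long index, then the corresponding ramp is one of those just counted. For each such ramp, these $n$ lie in a subinterval of $W_j$ whose $\rho$-sum is at most $M_0+2$. By (8), their total $\alpha$-sum tends to $0$.

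Every other $n\in E_j$ lies in a block whose closure is contained in a support. The $w$-sums of these closures total at most $2M_0$. Hence those of the blocks that are not $M$-bad have total $\alpha$-sum at most $2M_0/M$. By (v), $\limsup_j\alpha(E_j)\le2M_0/M$ for every $M$, which proves (C2).

*Step 2. (iv)⇒(v).* Lemma 8 gives (8). Suppose that the union of the $M$-bad blocks is not negligible. Number all blocks consecutively, keep the bad ones of a suitable parity, and discard finitely many. By (16), we obtain blocks with disjoint closures, with $w[p,p']\le1/100$, and with a union $U$ that is not negligible.

Take $K=3$. For a chosen closure $[p,p']$, let $p''$ be the right endpoint of the preceding chosen closure, and put $b=\langle v_{p''},x_p\rangle$. For the first block put $b=0$. Define the steps as follows.

- Step $p'$ is standard with slope $\sqrt{\rho_{p'}-1}$. It makes the $u$-coordinate $0$ and the $v_{p'}$-coordinate $a_{p'}\sqrt{\rho_{p'}-1}$.
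- If $b>0.8a_p$, step $p$ replaces the component $\xi=a_pu+bv_{p''}$ by $\lambda\|\xi\|u$, where $\lambda=1-2/r_p\ge1-2w_p\ge0.98$.
- Every other step is standard with slope $3$. It multiplies the $u$-coordinate by $1-\rho_n/10\ge0.8$.

Condition (a) of Lemma 9 holds by induction. A step of the second kind is free, because

$$\|x_p\|^2-\|y_p\|^2=(1-\lambda^2)\|\xi\|^2\ge\frac{2\|\xi\|^2}{r_p}\ge\frac{\|x_p-y_p\|^2}{r_p},\qquad d_p\ge\frac b2>\frac{a_p}{\sqrt{10}}.$$

Also $\lambda\|\xi\|\ge0.98\sqrt{1.64}\,a_p>a_p$, so $\langle g_p,u\rangle<0$. Therefore $\ell_p(x_m)\le0$ whenever $\langle v_{p''},x_m\rangle=0$, and this is the case for all $m\notin[p''+1,p]$. That interval is finite and contains no other free step. By Lemma 9, $\{x_n\}$ is a run for a test problem with two output sets and $x^*=0$.

Put $\varphi_n=a_n$ for $p<n\le p'$ and $\varphi_n=\langle v_{p''},x_n\rangle$ for $p''<n\le p$. Put $\varphi_n=0$ up to and including the first $p$. Let $\mu_n=2w_n$ on the chosen closures and $\mu_n=0$ elsewhere. Then (11) holds with $\gamma_n=\alpha_n$ on $U$ and $\gamma_n=0$ off $U$. Indeed:

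- at $n=p$, both cases give $\langle u,y_p\rangle\ge(1-2w_p)b$;
- for $p<n<p'$, we have $\rho_n\le w_n$;
- at $n=p'$, we have $\sqrt{\rho_{p'}-1}\ge\rho_{p'}-1\ge1-w_{p'}$;
- outside the closures, $\varphi_{n+1}=(1-\alpha_n)\varphi_n$.

The sums $\mu(W_j)$ are bounded, by (16) and because the chosen blocks are $M$-bad. Since $x_n\to0$ by (iv), inequality (12) gives $\alpha(U\cap W_j)\to0$. This contradicts the choice of $U$. □

### 3.4 Finite-dimensional spaces

**Theorem 12** Every run converges to $x^*$, for every problem satisfying Assumption 1 with $\dim H<\infty$, if and only if

$$\sum\alpha_n=\infty,\qquad\lim_{k\to\infty}\ \sup_{l\ge k}\frac{\alpha[k,l]}{1+w[k,l]}=0.\tag{17}$$

Condition (17) is necessary already for $H=\mathbb R^3$ with countably many output sets.

*Proof* *Step 1. Sufficiency.* Condition (17) gives $\alpha_n\to0$ and $\sum w_n=\infty$, so the run is bounded by Lemma 6. Put $\Delta_n=\operatorname{dist}(x_n,\Gamma)^2$. By (3), $\Delta_{n+1}\le\Delta_n-D_n+K_2\alpha_n$ for some $K_2>0$.

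Fix $\varepsilon>0$. By compactness and Lemma 5, there is $c>0$ such that $D_n\ge cw_n$ for all large $n$ with $\Delta_n\ge\varepsilon$. For large $k$, (17) gives $K_2\alpha[k,l]\le\min\{\varepsilon,c/2\}(1+w[k,l])$. Thus, if $\Delta_n\ge\varepsilon$ throughout $[k,l]$, then

$$\Delta_{l+1}\le\Delta_k+\varepsilon-\tfrac c2w[k,l].$$

Since $\sum w_n=\infty$, we have $\Delta_n<\varepsilon$ infinitely often. For large $n$, one step increases $\Delta_n$ by at most $2\varepsilon$. The last display then shows that $\Delta_n\le4\varepsilon$ eventually.

Hence $\Delta_n\to0$, and (2) gives $\limsup a_n\le0$. Lemma 6 now yields $x_n\to x^*$.

*Step 2. Necessity.* The first example in the proof of Lemma 8 gives $\sum\alpha_n=\infty$. Put $\theta_0=0$ and $\theta_n=\theta_{n-1}+\psi_n$, where $\psi_n=\pm\rho_nt_n/4$ and the signs are chosen to keep $|\theta_n|\le1/2$. Take $\mu_n\le w_n/16+2^{-n}$ and $\zeta_n$ from Lemma 4. In $\operatorname{span}\{u,h_1\}=\mathbb C$, let $y_n=\zeta_nx_n$ for all $n$.

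By (14), $z_n=\exp(\mathrm i\theta_{n-1})x_n$ is nonzero and $|\arg z_n|\le1/2$. Hence $a_n\ge\|x_n\|\cos1>0$. All steps are free with $K=8$, and $\ell_n(x_m)\le\|x_m\|\le a_m/\cos1$. By Lemma 9 we have a run in $\mathbb R^3$ with $x^*=0$.

The numbers $\varphi_n=\operatorname{Re}z_n$ satisfy (11) with $\gamma_n=\alpha_n/2$. Therefore

$$\tfrac12\alpha[k,l]\le(2+\alpha[k,l]+w[k,l])\sup_{n\ge k}\|x_n\|,$$

and $x_n\to0$ implies (17). □

## 4 Examples

We call parameters *admissible* if they satisfy (C1) and (C2).

**Example 1.** By Lemma 3(i), the parameters are admissible if $\sum\alpha_n=\infty$ and $\alpha_n=o(w_n)$. This is a ratio condition of the usual kind. Conversely, Lemma 3(iii) shows that admissibility forces $w(W_j)\to\infty$.

Hence, if $\alpha_n\asymp n^{-a}$, $\rho_n(2-\rho_n)\asymp n^{-b}$ and $t_n\asymp n^{-c}$ with $a,b,c\ge0$, the parameters are admissible exactly when

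$$b+2c<a\le1.$$

For given $\rho_n$ and $t_n$, an admissible $\{\alpha_n\}$ exists exactly when $\sum w_n=\infty$. In that case take

$$\alpha_n=\frac{w_n}{2+2w[1,n]}+2^{-n-1}.$$

The sum of these $\alpha_n$ diverges by the Abel–Dini theorem, and (C2) follows from Lemma 3(i).

**Example 2.** Let $\alpha_n=1/(n+1)$ and $\rho_n=1$. Let $t_n=1$ at the times $n_1<n_2<\cdots$ and $t_n=0$ otherwise. Put $\nu=\min W_j$, so that $|W_j|\asymp\nu$. For large $j$, let $T$ be the largest difference $n_{m+1}-n_m$ among the intervals $[n_m,n_{m+1}]$ that meet $W_j$.

Consider a bracket whose core contains $b\ge1$ points of $W_j$. If its support contains no $n_m$, its cost is at least $1/T\ge b/T^2$. If its support contains $s\ge1$ of them, then $b\le(s+1)T$, and its cost is at least $s\ge b/(2T)$. Hence

$$\operatorname{cap}(E)\ge\frac{|E|}{2T^2}\ge\frac{\nu\,\alpha(E)}{2T^2}\qquad(E\subset W_j).$$

So the parameters are admissible whenever $n_{m+1}-n_m=o(\sqrt{n_m})$.

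For $n_m=m^2$, take each gap between squares inside $W_j$ as a support, with its middle third as the core. There are $O(\nu^{1/2})$ such brackets, each of cost $O(\nu^{-1/2})$. The total $\alpha$-sum of their cores stays bounded away from $0$, so (C2) fails. Condition (17) holds, however. Thus the criteria of Theorems 10 and 12 differ.

**Example 3.** Let $t_n\equiv1$ and $\alpha_n=1/(n+1)$. By Theorem 11, the relaxations $2,1,2,1,\dots$ are admissible. The relaxations $2,2,1,2,2,1,\dots$ fail on a problem in $\ell^2$ with two output sets, although they satisfy (17).

The choice $\rho_n=1/(10n+1)$ violates (8), so it fails already on the one-dimensional run in the proof of Lemma 8. This is the relaxation used for $C$ with Algorithm 1 in the experiments of [16].

## 5 Conclusions

Under Assumption 1, conditions (C1) and (C2) describe exactly when the two algorithms converge strongly for all data and all admissible choices. They cover the theorems of [16]. They also allow countably many output sets, infrequent or inaccurate selection, and relaxations that approach $0$ or reach $2$.

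The necessity proofs use the freedom to choose subgradients and, for general $t_n$, infinitely many output sets. For finitely many sets with general $t_n$, we have proved only that the conditions are sufficient. The exact criterion in that case, and the one for exact metric projections, are not determined here.
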